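# When the Target Can Be Ignored: Target-Independent Optimal Policies in Minimizing Risk Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Lin characterized, in terms of the optimal value function, the discounted Markov decision processes in which a policy that ignores the target minimizes the risk of missing every target. We ask whether this property can be recognized from the data. For a given discount factor it cannot: it is undecidable for every rational $\beta\in(0,1)$, and for $\beta\le 1/231$ it is undecidable with one state and two actions. For discount factors near one it has an explicit description. With one state, the property holds for some $\beta$ if and only if it holds for all $\beta$ near one, and this happens if and only if one action is strictly best for every exponential utility. For finitely many states, under a regularity assumption and apart from ties, it is determined by the risk-sensitive average reward problems.

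## 1. INTRODUCTION

Let $\Gamma=(S,A,W,P,\beta)$ be a Markov decision process (MDP) with finite state space $S$, finite action sets $A(i)$, finite reward set $W\subset\mathbb R$, and discount factor $\beta\in(0,1)$. Action $a$ in state $i$ leads to state $j$ and reward $r$ with probability $p^a_{ijr}$. Write $X_k$ and $R_k$ for the state and reward at stage $k$, and put

$$B_n=\sum_{k=1}^n\beta^{k-1}R_k,\qquad B=\sum_{k=1}^\infty\beta^{k-1}R_k .$$

A policy $\pi$ may be randomized and may depend on the history and on a target $x$. Its risk and the optimal risk are

$$F^\pi(i,x)=\mathbb P^{\pi}_{i,x}(B\le x),\qquad F^*(i,x)=\inf_\pi F^\pi(i,x).$$

The policy is *optimal* if $F^\pi=F^*$.

This criterion was developed by White [1], Bouakiz and Kebir [2], Wu and Lin [3], and Ohtsubo and Toyonaga [4]. Wu and Lin singled out the class $\Pi_0$ of policies that do not use the target. With $A^*(i,x)$ denoting the set of minimizing actions in the optimality equation, they proved [3, Theorem 7] that $\Pi_0$ contains an optimal policy if and only if

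$$\bigcap_{x\in\mathbb R}A^*(i,x)\ne\varnothing\qquad\text{for all } i\in S. \tag{1}$$

The total reward of such a policy stochastically dominates that of every other policy, so it is best for all increasing utilities at once. However, (1) involves the unknown function $F^*$ at a continuum of targets. Our question is whether (1) can be recognized from the data of the model.

The question already has content when there is one state, so that the decision maker merely chooses which of several known dice to roll. For a finite horizon, the target can then be ignored only if one die stochastically dominates the others. We shall see that the infinite horizon is quite different.

On the algorithmic side, Bertrand et al. [5] recently showed that the distribution function of $B$ in a rational Markov chain can be approximated to any precision at a rational target. Piribauer and Baier [6] proved that several problems for MDPs with one weight function are Positivity-hard, and noted that they knew of no natural undecidable problem with one weight function and one objective. Undecidable comparison problems for labelled MDPs are known [7], but they place a probabilistic automaton in the state space. A one-state model has no room for that.

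On the asymptotic side, strict ordering of exponential certainty equivalents, including the extreme values, gives stochastic dominance of long i.i.d. sums (Aubrun and Nechita [8]). It also gives dominance after a suitably constructed bounded noise is added (Mu, Pomatto, Strack, and Tamuz [9]). These results are related to the Fekete–Pólya positivity theorem; see [10]. Condition (1) requires more: a change in a *single* stage must be harmful at every target, and the noise is prescribed, being the policy's own future reward. Analogues of Blackwell optimality [11] for a fixed exponential utility were obtained by Bäuerle, Pitera, and Stettner [12].

Section 2 reduces (1) to a sign condition. Section 3 proves that (1) is undecidable at a given discount factor (Theorem 1). Section 4 treats discount factors near one, for finitely many states (Theorem 2) and, with an exact criterion, for one state (Theorem 3). An example shows that the discount factors satisfying (1) need not form an interval. Section 5 turns Theorem 3 into an algorithm.

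## 2. NOTATION AND REDUCTION

A *rule* is a map $\delta$ with $\delta(i)\in A(i)$. We call it *dominant* at $\beta$ if the stationary policy $\delta^\infty$ is optimal. For a given rule, let $F_i$ be the distribution function of $B$ under $\delta^\infty$ from state $i$, and define

$$H_{ia}(x)=\sum_{j,r}p^a_{ijr}F_j\Big(\frac{x-r}{\beta}\Big)-F_i(x). \tag{2}$$

This function has compact support, and it vanishes if $a=\delta(i)$. When there is one state we omit the state index.

**LEMMA 1.** (i) *Condition* (1) *holds if and only if some rule is dominant.*

(ii) *A rule is dominant if and only if $H_{ia}\ge0$ for all $i$ and $a$.*

*Proof.* Part (i) is [3, Theorem 7], whose proof shows that any rule selected from the sets in (1) is dominant.

In (ii), necessity follows by using $a$ once and $\delta$ thereafter. Conversely, suppose that all $H_{ia}\ge0$. Then $F_{X_{n+1}}((x-B_n)/\beta^n)$ is a submartingale under every policy $\pi$. It is at most one, and it vanishes when $B_n>x+c\beta^n$, where $c=\max_{r\in W}|r|/(1-\beta)$. Hence $F_i(x)\le\mathbb P^\pi_{i,x}(B\le x+2c\beta^n)$. Let $n\to\infty$. ∎

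For complex $\zeta$, put

$$\varphi_i(\zeta)=\int e^{\zeta x}\,dF_i(x),\qquad \varphi_{ia}(\zeta)=\sum_{j,r}p^a_{ijr}e^{\zeta r}\varphi_j(\beta\zeta).$$

Integration by parts gives

$$\widehat H_{ia}(\zeta):=\int e^{\zeta x}H_{ia}(x)\,dx=\frac{\varphi_i(\zeta)-\varphi_{ia}(\zeta)}{\zeta}. \tag{3}$$

Here and below, such quotients are extended continuously to zero.

## 3. MODEL WITH A GIVEN DISCOUNT FACTOR

Solutions of refinement equations are classically expressed by matrix products indexed by the digits of the argument [13]. We go in the opposite direction, and insert arbitrary matrices into the law of a discounted i.i.d. sum. For a word $\omega=d_1\cdots d_s$, write $M_\omega=M_{d_1}\cdots M_{d_s}$.

**LEMMA 2.** *Let $M_1,\dots,M_k$ be rational $m\times m$ matrices, $u$ a rational row vector, and $v$ a rational column vector. Let $\beta$ be rational with*

$$0<\beta\le\frac1{(k+2)(4m+9)}.$$

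*One can compute a one-state MDP with rational data and two actions $a,b$ such that* (1) *holds if and only if $uM_\omega v\ge0$ for every nonempty word $\omega$. The reward set depends only on $k,m,\beta$, and the reward law of $a$ does not depend on $u$.*

*Proof.* Put $n=m+1$ and $N=n+1$. Choose a rational $\lambda\ge1$ with $\|\eta M_d\|_1\le\lambda\|\eta\|_1$ for all rows $\eta$ and all $d$. Replace $M_d$ by $\operatorname{diag}(M_d,\lambda)$, append $\|u\|_1$ to $u$, and append $0$ to $v$. The norm bound and the numbers $uM_\omega v$ are unchanged. The cone

$$\mathcal K=\{\eta\in\mathbb R^n:\|\eta\|_1\le2\eta_n\}$$

now contains $u$ and is invariant under each $M_d$.

*Step 1: the two actions.* For a distribution function $F$, not yet specified, define

$$\begin{aligned}
U(y)&=F(y+2n+2)-F(y-2),\\
D_j(y)&=F(y+2j)-F(y)-\tfrac jN\,U(y),\qquad 1\le j\le n,\\
C(y)&=F(y-1)-F(y-2n-3)+F(y+4n+3)-F(y+2n+1),\\
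V(y)&=D(y)+2N\,C(y)\,e_n .
\end{aligned}$$

Here $D$ is the column with entries $D_j$, and $e_n$ is the last unit vector. The law of $B$ will consist of $N$ separated pieces. The function $D$ compares these pieces when $y$ is aligned with them, and $C$ outweighs $D$ when it is not.

Each expression has the form $\sum_t\gamma(t)F(y-t)$, with integers $-4n-3\le t\le2n+3$ and rational coefficients that sum to zero and do not depend on $F$. Put

$$o_d=(d+1)(4n+5)\quad(0\le d\le k),\qquad L=o_k+2n+3.$$

By collecting coefficients, define $\sigma(t)\in\mathbb Q^n$ and $\tau(t)\in\mathbb Q$ through

$$\sum_{t=0}^L\sigma(t)F(y-t)=v\,U(y-o_0)+\sum_{d=1}^kM_dV(y-o_d), \tag{4}$$

$$\sum_{t=0}^L\tau(t)F(y-t)=\kappa\,U(y-o_0)+\sum_{d=1}^kuM_dV(y-o_d). \tag{5}$$

The first term of (5) contributes $-\kappa(2n+4)$ to $\sum t\,\tau(t)$. Choose an integer $\kappa\ge0$ so large that $\sum t\,\tau(t)<0$. Set $\sigma_0(t)=0$.

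The rewards are $2j+\beta t$, for $0\le j\le n$ and $0\le t\le L$. They are distinct because

$$\beta(L+2n+1)<1. \tag{6}$$

Under $a$ and $b$, respectively, their probabilities are

$$p(j,t)=\frac1{N(L+1)}+\theta\,\sigma_j(t),\qquad q(j,t)=p(j,t)+\theta'\,\tau(t)\,1_{\{j=0\}}.$$

Take a rational $\theta>0$ with $\theta\lambda<1$ and $p>0$, and then a rational $\theta'>0$ with $q>0$. Both arrays sum to one. Action $b$ has the smaller mean reward, so it is not dominant.

From now on $F$ is the distribution function of $B$ under $a^\infty$. By Lemma 1, condition (1) is equivalent to $H_b\ge0$, where

$$H_b(\beta y)=\theta'\sum_t\tau(t)F(y-t). \tag{7}$$

*Step 2: the pieces of $F$.* By (6), $0\le B<2n+1$. If the first reward is $2J+\beta T$, then

$$B=2J+Z,\qquad Z=\beta(T+B')\in[0,1),$$

where $J$ is uniform on $\{0,\dots,n\}$, and $B'$ has distribution function $F$ and is independent of $(J,T)$. Let $\Phi$ be the column with entries

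$$\Phi_j(y)=\mathbb P(J=j,\ Z\le y)-\mathbb P(J=0,\ Z\le y).$$

Then $|\Phi_j|\le1$, and $\Phi$ vanishes outside $[0,1)$. The definition of $p$ and (4) give

$$\Phi(\beta y)=\theta\Big(v\,U(y-o_0)+\sum_{d=1}^kM_dV(y-o_d)\Big). \tag{8}$$

We claim that

$$U=1\ \text{ and }\ V=\Phi\ \text{ on }[0,1),\qquad \eta V\ge\eta\Phi\ \text{ on }\mathbb R\ \text{ for all }\eta\in\mathcal K. \tag{9}$$

Note that $C\ge0$ and $|D_j|\le U\le1$ everywhere, and that $C=0$ on $[0,1)$. There are three cases.

- If $-1\le y<2$, then $U(y)=1$ and $F(y+2j)=j/N+\mathbb P(J=j,\ Z\le y)$ for $0\le j\le n$. Hence $D(y)=\Phi(y)$.
- If $2\le y<2n+3$, the first difference in $C(y)$ is at least $1/N$. If $-2n-2\le y<-1$, the second one is. In both ranges $\eta V(y)\ge-\|\eta\|_1+2\eta_n\ge0$.
- For all other $y$ we have $U(y)=0$, and so $D(y)=0$.

This proves (9). Moreover, $U$ and $V$ vanish outside $[-4n-3,4n+4)$. Thus on the interval $o_d+[0,1)$ only the term with offset $o_d$ survives in (5) and (8). In particular, for $y\in[0,1)$,

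$$\Phi(\beta(o_0+y))=\theta v,\qquad \Phi(\beta(o_d+y))=\theta M_d\Phi(y)\quad(1\le d\le k). \tag{10}$$

*Step 3: signs.* We show that for $\eta\in\mathcal K$,

$$\eta\Phi\ge0\iff \eta M_\omega v\ge0\ \text{ for all words }\omega,\text{ including the empty word}. \tag{11}$$

If $\eta\Phi\ge0$, then (10) gives $\eta v\ge0$ and $\eta M_d\Phi\ge0$ for each $d$. The right side follows by induction.

Conversely, assume the right side, and let $\iota(\eta)$ be the supremum of the negative part of $\eta\Phi$. By (8) and (9),

$$\eta\Phi(\beta y)\ge\theta\sum_{d=1}^k\eta M_d\Phi(y-o_d),$$

and at most one summand is nonzero. So $\iota(\eta)\le\theta\max_d\iota(\eta M_d)$. Each $\eta M_d$ satisfies the same hypothesis. Iterating $s$ times gives $\iota(\eta)\le(\theta\lambda)^s\|\eta\|_1$, which tends to zero. This proves (11).

Finally, (5), (7), and (9) give

$$H_b(\beta y)\ge\theta'\sum_{d=1}^kuM_d\Phi(y-o_d),$$

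with equality on each interval $o_d+[0,1)$, $d\ge1$. Therefore $H_b\ge0$ if and only if $uM_d\Phi\ge0$ for every $d$. Apply (11) to $\eta=uM_d$. ∎

We use two forms of Post's correspondence problem. Let $f_1,f_2:\{1,\dots,k\}^*\to\{1,2\}^*$ be morphisms.

- **(P1)** For $k=5$, it is undecidable, given $f_1,f_2$, whether $f_1(\omega)=f_2(\omega)$ for some nonempty $\omega$ (Neary [14]).
- **(P2)** There are fixed $k,f_1,f_2$ for which it is undecidable, given words $s_1,s_2$, whether $s_1f_1(\omega)=s_2f_2(\omega)$ for some nonempty $\omega$. This is the reduction in [15, Section 8.5] applied to a universal Turing machine, since only its starting pair depends on the input.

**THEOREM 1.** *Fix a rational $\beta\in(0,1)$, and consider MDPs with rational data.*

(i) *If $\beta\le1/231$, no algorithm decides whether an MDP with one state and two actions has an optimal policy in $\Pi_0$. The reward set may be fixed in advance.*

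(ii) *For every $\beta$, the problem is undecidable for MDPs whose state moves deterministically around a fixed cycle, with two actions in one state and no choice elsewhere.*

(iii) *If $\beta$ is below an absolute positive constant, then in* (i) *the reward law of one action may also be fixed in advance.*

*Proof.* (i) We use the standard arithmetic encoding from the theory of probabilistic automata; see [16]. Let $X,Y$ be the integers with base-three expansions $f_1(\omega),f_2(\omega)$. As the digit zero does not occur, $X=Y$ exactly when these words are equal. Appending a letter $d$ changes $X$ and $Y$ by integer affine maps. It therefore multiplies the row

$$(1,X,Y,X^2,XY,Y^2)$$

by an integer matrix $M_d$. With $u=(1,0,0,0,0,0)$ and $v=(-1,0,0,1,-2,1)^{\mathsf T}$,

$$uM_\omega v=(X-Y)^2-1.$$

This is negative exactly when $f_1(\omega)=f_2(\omega)$. Apply (P1) and Lemma 2, noting that $(5+2)(4\cdot6+9)=231$.

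(ii) Choose $s$ with $\beta^s\le1/231$. Take a cycle of $s$ states, place in one of them the two actions constructed for $\beta^s$, and pay zero in the others. Under either rule, the total reward from any state is a fixed positive multiple of that in the one-state model. By Lemma 1, the dominant rules are the same.

(iii) Use (P2), and let $u$ be the row associated with $(s_1,s_2)$. Only $u$ depends on the input, so the law of $a$ is fixed. ∎

*Remark 1.* By (iii), there is a single bounded random variable $Z$, a discounted sum of i.i.d. rational rewards, with the following property. Given finitely supported rational laws of $R$ and $R'$, both independent of $Z$, one cannot decide whether $R+Z$ stochastically dominates $R'+Z$.

## 4. MODEL WITH DISCOUNT FACTOR NEAR ONE

Put $\varepsilon=1-\beta$. Fix a rule $\delta$ and write $p_{ijr}=p^{\delta(i)}_{ijr}$. The graph of $\delta$ has an arc from $i$ to $j$ with reward $r$ whenever $p_{ijr}>0$. Let $g_-$ and $g_+$ be the least and greatest mean rewards of its cycles. We call $\delta$ *regular* if

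- its graph is strongly connected and aperiodic, and $g_-<g_+$;
- some state $o_-$ lies on all cycles of mean $g_-$, and some state $o_+$ lies on all cycles of mean $g_+$.

The second condition holds when the extremal cycles are unique, and hence for generic arc rewards. With one state, every nonconstant reward law is regular. In Lemmas 3–5, $\delta$ is regular.

For real $t$, let $P(t)$ be the matrix with entries $\sum_rp_{ijr}e^{tr}$. Let $e^{\Lambda(t)}$ be its Perron root and $h(t)$ its positive right eigenvector, with first coordinate one. Define

$$g(t)=\frac{\Lambda(t)}t,\qquad w_i(t)=\frac{\log h_i(t)}t,$$

$$m_{ia}(t)=g(t)+w_i(t)-\frac1t\log\sum_{j,r}p^a_{ijr}e^{t(r+w_j(t))}. \tag{12}$$

The inequalities $m_{ia}(t)\ge0$ are the policy improvement test for the average exponential utility criterion with parameter $t$ [17].

Let $w_i^-$ be the least sum of $r-g_-$ along a path from $i$ to $o_-$. Let $w_i^+$ be the greatest sum of $r-g_+$ along a path from $i$ to $o_+$. Set

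$$\begin{aligned}
m_{ia}(-\infty)&=g_-+w_i^--\min\{r+w_j^-:p^a_{ijr}>0\},\\
m_{ia}(+\infty)&=g_++w_i^+-\max\{r+w_j^+:p^a_{ijr}>0\}.
\end{aligned}$$

**LEMMA 3.** *We have $g'>0$ and $g(t)\to g_\pm$ as $t\to\pm\infty$. Each $m_{ia}$ is continuous on $[-\infty,\infty]$.*

*Proof.* It is standard that $\Lambda''(t)$ is the asymptotic variance of the reward sums in the exponentially tilted chain, and that it vanishes only if all cycles have the same mean. Hence $g'(t)=\int_0^1s\Lambda''(st)\,ds>0$.

As $t\to-\infty$, the eigenvector equation gives

$$g(t)+w_i(t)=\min\{r+w_j(t):p_{ijr}>0\}+O(1/|t|).$$

Since $g$ is bounded and the graph is strongly connected, $w(t)$ is bounded. Any limit point $(\bar g,\bar w)$ satisfies this equation without the error term. Summing around cycles gives $\bar g\le g_-$, while following minimizing arcs from any state leads to a cycle of mean $\bar g$. Thus $\bar g=g_-$, and that cycle contains $o_-$. It follows that $\bar w_i-\bar w_{o_-}=w_i^-$. Since (12) is unchanged when a constant is added to $w$, continuity at $-\infty$ follows. The other end is symmetric. ∎

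The next lemma handles extreme targets.

**LEMMA 4.** *For $d,\eta>0$ there is $\gamma>0$ such that, for $\varepsilon\le\gamma$ and all $i,j$,*

$$F_j(x+w_j^--d)\le\eta\,F_i(x+w_i^-)\qquad\text{if }\ \varepsilon x\le g_-+\gamma, \tag{13}$$

$$1-F_j(x+w_j^++d)\le\eta\,\big(1-F_i(x+w_i^+)\big)\qquad\text{if }\ \varepsilon x\ge g_+-\gamma. \tag{14}$$

*Proof.* Write $w=w^-$, $o=o_-$, and $c=\max|w_i|$. Define the slack of an arc by

$$s_{ijr}=r-g_-+w_j-w_i\ge0.$$

Every state has a path to $o$ of zero slack, and every cycle avoiding $o$ has positive slack. Some arc has positive slack, since $g_-<g_+$. Let $s_0$ be the least positive slack.

Put $G_i(y)=F_i(y+w_i+g_-/\varepsilon)$ and $G=\max_iG_i$. Summation by parts gives

$$B\ge g_-/\varepsilon+w_{X_1}-c, \tag{15}$$

so $G(y)=0$ for $y<-c$. Also,

$$G_i(y)=\sum_{j,r}p_{ijr}\,G_j\Big(\frac{y-s_{ijr}+\varepsilon w_j}{\beta}\Big). \tag{16}$$

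Let $\kappa$ be the $|S|$th power of the least positive $p_{ijr}$. Choose $\lambda>0$, and then $0<\vartheta\le\min(d/6,s_0/4)$, such that

$$e^{-\lambda s_0/2}\le\tfrac12,\qquad \tfrac2\kappa\, e^{-\lambda d/2}\le\eta,\qquad \rho:=e^{\lambda\vartheta}(1-\kappa+\kappa e^{-\lambda s_0})<1.$$

Take $\gamma$ so small that, whenever (16) is iterated at most $|S|$ times from $y\in[-c,\gamma/\varepsilon]$, the argument decreases by the total slack up to an error at most $\vartheta$. This is possible because each error is $O(\gamma)$. The estimates below are for $y\le\gamma/\varepsilon$, and they are trivial for $y<-c$.

From any state, some path of $|S|$ arcs has positive slack. Hence

$$G(y)\le(1-\kappa)G(y+\vartheta)+\kappa\, G(y-s_0+\vartheta).$$

Fix $y_0\le\gamma/\varepsilon$, and let $M=\sup_{y\le y_0}e^{-\lambda y}G(y)<\infty$. The last inequality gives $e^{-\lambda y}G(y)\le\rho M$ for $y\le y_0-\vartheta$. So $M$ equals the supremum over $(y_0-\vartheta,y_0]$, and

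$$G(y)\le e^{-\lambda(y_0-y-\vartheta)}G(y_0)\qquad(y\le y_0). \tag{17}$$

A path of $|S|$ arcs either visits $o$ or contains a cycle avoiding $o$. Stopping at the first visit to $o$ and using (17), we get

$$G(y)\le G_o(y+\vartheta)+G(y-s_0+\vartheta)\le G_o(y+\vartheta)+\tfrac12G(y).$$

A path of zero slack gives $G_i(y)\ge\kappa G_o(y-\vartheta)$. Combining these estimates,

$$G(y-d)\le e^{-\lambda d/2}G(y-2\vartheta)\le2e^{-\lambda d/2}G_o(y-\vartheta)\le\eta\,G_i(y).$$

This is (13). To get (14), apply (13) to the negated rewards, with shift $d/2$, at the point $-x-d/2$. ∎

For the remaining targets we use exponential tilting and Fourier smoothing, as in classical local limit theorems. We need Esseen's inequality [18, Chapter III]: a finite positive measure $\mu$ with Fourier transform $\tilde\mu$ satisfies

$$\mu([y,y+1/T])\le\frac{C_0}T\int_{-T}^T|\tilde\mu(\xi)|\,d\xi, \tag{18}$$

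where $C_0$ is an absolute constant.

**LEMMA 5.** *Let $\beta_n\to1$ and $(1-\beta_n)x_n\to g(t)$, where $t\in\mathbb R$. If $m_{ia}(t)\ne0$, then for large $n$ the number $H_{ia}(x_n)$, computed at $\beta_n$, is nonzero and has the sign of $m_{ia}(t)$.*

*Proof.* We may pass to subsequences. We omit the index $n$ from $\beta$ and $\varepsilon$.

*Step 1: the transforms near the real axis.* Let $l$ be the left Perron vector with $lh=1$. By analytic perturbation theory there are an open rectangle $\Omega$ containing $0$ and $t$, and an integer $k$, such that $\Lambda,h,l$ are analytic near $\overline\Omega$ and

$$e^{-\Lambda}P=hl+Q,\qquad Qh=0,\qquad lQ=0,\qquad\|Q^k\|\le\tfrac12\quad\text{on }\Omega.$$

Put $\Psi(\zeta)=\int_0^\zeta g$ and $\psi=e^{-\Psi/\varepsilon}\varphi$, where $\varphi=(\varphi_j)_{j\in S}$. Let $\zeta'=\beta^k\zeta$. We have $\varphi(\zeta)=P(\zeta)\varphi(\beta\zeta)$ and

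$$\Psi(\zeta)-\Psi(\zeta')=k\varepsilon\Lambda(\zeta')+O(\varepsilon^2|\zeta|).$$

Consequently,

$$\psi(\zeta)=\big(h(\zeta')l(\zeta')+Q(\zeta')^k+O(\varepsilon|\zeta|)\big)\psi(\zeta').$$

Write $\psi=\alpha h+\nu$ with $\alpha=l\psi$. Since $h$ and $l$ are Lipschitz,

$$\begin{aligned}
|\alpha(\zeta)-\alpha(\zeta')|&\le C\varepsilon|\zeta|\,\big(|\alpha(\zeta')|+\|\nu(\zeta')\|\big),\\
\|\nu(\zeta)\|&\le\tfrac12\|\nu(\zeta')\|+C\varepsilon|\zeta|\,\big(|\alpha(\zeta')|+\|\nu(\zeta')\|\big).
\end{aligned}$$

Let $C_1=8C\sup_\Omega|\zeta|$. For small $\varepsilon$, the conditions $\alpha\ne0$ and $\|\nu\|\le C_1\varepsilon|\alpha|$ pass from $\zeta'$ to $\zeta$. They hold near zero, because $\alpha(0)=1$ and $\nu(0)=0$. Hence they hold throughout $\Omega$, and

$$|\alpha(\zeta)/\alpha(\zeta')-1|\le2C\varepsilon|\zeta|.$$

As $\sum_{s\ge0}\varepsilon\beta^{ks}\le1$, it follows that $|\alpha|$ lies between two positive constants. Also $\alpha>0$ on the real axis. By Montel's theorem, along a subsequence $\psi\to\alpha_\infty h$ locally uniformly, with $\alpha_\infty(t)>0$.

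Since $(\Psi(\zeta)-\Psi(\beta\zeta))/\varepsilon\to\Lambda(\zeta)$, formula (3) now gives

$$e^{-\Psi/\varepsilon}\widehat H_{ia}\to\alpha_\infty\Delta,\qquad
\Delta(\zeta)=\frac1\zeta\Big(h_i(\zeta)-e^{-\Lambda(\zeta)}\sum_{j,r}p^a_{ijr}e^{\zeta r}h_j(\zeta)\Big). \tag{19}$$

The convergence is locally uniform, also near zero by the maximum principle. Note that

$$\Delta(t)=h_i(t)\,\frac{1-e^{-tm_{ia}(t)}}{t}$$

has the sign of $m_{ia}(t)$.

*Step 2: the transforms away from the real axis.* Choose $t_n\to t$ with $g(t_n)=\varepsilon x_n$, and write $\mathrm i=\sqrt{-1}$. For $\chi\in\{\widehat H_{ia},\varphi_i,\varphi_{ia}\}$, set

$$\chi^\sharp(\xi)=\varepsilon^{-1/2}\,e^{-\Psi(t_n)/\varepsilon-\mathrm i\xi x_n}\,\chi(t_n+\mathrm i\xi).$$

Taylor's formula gives

$$\Psi(t_n+\mathrm i\xi)-\Psi(t_n)-\mathrm i\xi\varepsilon x_n=-\tfrac12g'(t_n)\xi^2+O(|\xi|^3).$$

By Step 1, there is therefore $\xi_0>0$ such that $|\chi^\sharp(\xi)|\le C\varepsilon^{-1/2}e^{-c\xi^2/\varepsilon}$ for $|\xi|\le\xi_0$.

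Because $g_-<g_+$, there are two closed walks with the same starting state and length whose total rewards differ by some $d>0$. By aperiodicity, for some $k_1$ every ordered pair of states is joined by two walks of length $k_1$ whose total rewards differ by $d$.

Condition on the states $X_{1+sk_1}$, $s\ge0$. The blocks of $k_1$ rewards are then independent. Let $t'$ range over a bounded real interval, let $|\xi|\ge\xi_0/2$, and put $\xi_1=\min(\xi_0/2,1/d)$. At least $c/\varepsilon$ blocks $s$ satisfy

$$\xi_1/2\le|\xi|\beta^{sk_1}\le\xi_1.$$

In the transform of such a block at $t'+\mathrm i\xi$, the two walks have weights bounded below. For small $\varepsilon$, their phases differ by an amount in $[\xi_1d/4,2]$. The modulus of the block transform is thus at most $1-c$ times its value at $t'$. For any other block it is at most that value. Multiplying and removing the conditioning, we obtain

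$$|\varphi_j(t'+\mathrm i\xi)|\le e^{-c'/\varepsilon}\varphi_j(t').$$

Hence each $\chi^\sharp$ tends to zero uniformly on $|\xi|\ge\xi_0$.

It follows that, with $C$ independent of $T$,

$$\limsup_n\int_{-T}^T|\chi^\sharp|\le C. \tag{20}$$

By (19) and dominated convergence in the variable $\xi/\sqrt\varepsilon$, every continuous compactly supported function $b$ satisfies

$$\frac1{2\pi}\int b\,\widehat H_{ia}^\sharp\ \longrightarrow\ b(0)\,I,\qquad I=\frac{\alpha_\infty(t)\Delta(t)}{\sqrt{2\pi g'(t)}}. \tag{21}$$

*Step 3: inversion at a point.* The bounded, compactly supported function

$$f_n(y)=\varepsilon^{-1/2}\,e^{-\Psi(t_n)/\varepsilon+t_n(x_n+y)}\,H_{ia}(x_n+y)$$

has Fourier transform $\widehat H_{ia}^\sharp$. Moreover,

$$df_n=t_nf_n\,dy+d\mu_n'-d\mu_n,$$

where $\mu_n'$ and $\mu_n$ are positive measures with Fourier transforms $\varphi_{ia}^\sharp$ and $\varphi_i^\sharp$. By (18) and (20), for each $T$ and all large $n$,

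$$|f_n(y+s)-f_n(y)|\le C|s|\,\|f_n\|_\infty+C(|s|+1/T).$$

Let $q$ be a probability density with finite first moment whose Fourier transform is supported in $[-1,1]$, and put $q_T(y)=Tq(Ty)$. For each $T$ and all large $n$,

$$\|f_n-f_n*q_T\|_\infty\le\frac CT\,(1+\|f_n\|_\infty),\qquad\|f_n*q_T\|_\infty\le C,$$

with $C$ independent of $T$. By (21), $f_n*q_T(0)\to I$. Taking one large $T$ shows that $\|f_n\|_\infty$ is bounded. Letting $T\to\infty$ then gives $f_n(0)\to I$, which proves the lemma. ∎

**THEOREM 2.** *Let $\delta$ be a regular rule.*

(i) *If $m_{ia}(t)>0$ for all $i$, all $a\ne\delta(i)$, and all $t\in[-\infty,\infty]$, then there is $\beta_0<1$ such that $\delta$ is dominant at every $\beta\in(\beta_0,1)$.*

(ii) *If $m_{ia}(t)<0$ for some $i,a$ and some $t\in[-\infty,\infty]$, then $\delta$ is not dominant at any $\beta$ sufficiently near one.*

*Proof.* In (ii), Lemma 3 lets us take $t$ finite. Apply Lemma 5 at the target $g(t)/\varepsilon$, and then Lemma 1.

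Suppose that (i) fails. Then there are $i$, $a\ne\delta(i)$, $\beta_n\to1$, and $x_n$ with $H_{ia}(x_n)<0$. The numbers $(1-\beta_n)x_n$ lie in the convex hull of $W$, so we may assume that they converge to some $z$. Thus

$$\frac{x_n-r}{\beta_n}=x_n-r+z+o(1).$$

Since $F_i(x_n)>0$, (15) gives $z\ge g_-$. Lemmas 3 and 5 exclude $g_-<z<g_+$.

If $z=g_-$, put $d=m_{ia}(-\infty)/2$, and take $(j,r)$ attaining the minimum in the definition of $m_{ia}(-\infty)$. For large $n$,

$$\frac{x_n-r}{\beta_n}\ge x_n-w_i^-+w_j^-+d.$$

By (13), with the two states interchanged and $\eta=p^a_{ijr}$, we get $F_i(x_n)\le p^a_{ijr}F_j((x_n-r)/\beta_n)$. Hence $H_{ia}(x_n)\ge0$, a contradiction.

If $z\ge g_+$, put $d=m_{ia}(+\infty)/2$. For large $n$, every $(j,r)$ with $p^a_{ijr}>0$ satisfies

$$\frac{x_n-r}{\beta_n}\ge x_n-w_i^++w_j^++d.$$

By (14) with $\eta=1$, we get $F_j((x_n-r)/\beta_n)\ge F_i(x_n)$ for all these pairs. Again $H_{ia}(x_n)\ge0$, a contradiction. ∎

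With one state we can also settle all ties. Let $R_a$ have the reward law of action $a$, and put

$$K_a(t)=\frac1t\log\mathbb E\,e^{tR_a},\qquad K_a(0)=\mathbb E R_a.$$

**THEOREM 3.** *Suppose that there is one state and that distinct actions have distinct reward laws. For an action $a$, the following are equivalent:*

(i) *$a$ is dominant at some $\beta\in(0,1)$;*

(ii) *$a$ is dominant at every $\beta$ sufficiently near one;*

(iii) *$K_a(t)>K_b(t)$ for all $b\ne a$ and all real $t$.*

*Proof.* Clearly (ii) implies (i). Assume (i), and let $b\ne a$. By (3),

$$\int e^{tx}H_b(x)\,dx=\frac{\mathbb Ee^{tR_a}-\mathbb Ee^{tR_b}}t\,\varphi(\beta t).$$

The right side is not identically zero, and $H_b\ge0$. So the left side is positive for every real $t$, which gives (iii).

Assume (iii). If $R_a$ is constant, letting $t\to+\infty$ gives $R_b\le R_a$, and $a$ is dominant at every $\beta$. Otherwise $a$ is regular, $w^\pm=0$, and $m_b=K_a-K_b$.

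If (ii) fails, we obtain as before $b\ne a$, $\beta_n\to1$, and $x_n$ with $H_b(x_n)<0$ and $(1-\beta_n)x_n\to z$. Lemma 5 excludes $g_-<z<g_+$. Put $c_r=\mathbb P(R_b=r)-\mathbb P(R_a=r)$. Then

$$H_b(x)=\sum_rc_r\,F\Big(\frac{x-r}\beta\Big)=\sum_r(-c_r)\Big(1-F\Big(\frac{x-r}\beta\Big)\Big). \tag{22}$$

Let $r_0$ and $r_1$ be the least and greatest rewards with $c_r\ne0$. Condition (iii) for large $|t|$ shows that $c_{r_0}>0$ and $c_{r_1}<0$.

Apply Lemma 4 with $d$ equal to the least gap in $W$ and

$$\eta=\frac{\min(c_{r_0},-c_{r_1})}{\sum_r|c_r|}.$$

If $z\le g_-$, then by (13) the term $r_0$ in the first sum of (22) is, for large $n$, at least the sum of the absolute values of the others. If $z\ge g_+$, then (14) gives the same for the term $r_1$ in the second sum. In both cases $H_b(x_n)\ge0$, a contradiction. ∎

The implication from (i) to (ii) is not a consequence of monotonicity in $\beta$, as the following example shows.

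**EXAMPLE.** Let $s\ge1$ be an integer and $\ell=3\cdot10^s$. Take two fair dice with faces

$$a:\ 1,\,1,\,3,\,\ell+1,\,\ell+1,\,\ell+3,\qquad b:\ 0,\,2,\,2,\,\ell+1,\,\ell+1,\,\ell+3 .$$

Since

$$\mathbb Ez^{R_a}-\mathbb Ez^{R_b}=\tfrac16(z-1)(z^2-z+1),$$

Theorem 3 shows that $a$ is dominant for all $\beta$ near one, and that $b$ is never dominant.

The function $e(y)=\mathbb P(R_b\le y)-\mathbb P(R_a\le y)$ equals $\frac16,-\frac16,\frac16$ on $[0,1),[1,2),[2,3)$, respectively, and vanishes elsewhere. Under $a^\infty$,

$$H_b(x)=\mathbb E\,e(x-\beta B),\qquad \beta B=\sum_{j\ge1}\beta^j(R_j'+\ell\xi_j),$$

where the variables $R'_j\in\{1,3\}$ and the fair bits $\xi_j$ are all independent.

- If $\ell\beta^k=1$, then $\beta B$ has $\xi_k$ as an independent summand. Since $e(y)+e(y-1)\ge0$, action $a$ is dominant.
- If $\ell\beta^k=3$ with $1\le k\le s$, then $\beta\le1/10$. We have $\beta B\ge3$ unless $\xi_1=\dots=\xi_k=0$, in which case $0\le\beta B\le6\beta/(1-\beta)\le2/3$. Thus $H_b(9/5)=-2^{-k}/6$, and $a$ is not dominant.

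These two kinds of discount factors alternate. Hence the set of $\beta$ satisfying (1) has at least $s+1$ connected components.

*Remark 2.* In this example no policy in $\Pi_0$ is optimal for any finite horizon. Along a fixed history, the remaining target ranges over $\mathbb R$ as the initial target does. By [3, Theorem 3], an action used at the last stage would then have to be one-stage optimal at every target. This is impossible, because $e$ changes sign.

## 5. ALGORITHM

For a one-state MDP with rational data, the following procedure decides whether there is any discount factor at which the target can be ignored.

*Step 1.* Identify actions with the same reward law. By an increasing affine change, make the rewards nonnegative integers. Select an action $a$ of greatest mean reward.

*Step 2.* For each $b\ne a$, form the polynomial

$$Q_b(z)=\frac{\mathbb Ez^{R_a}-\mathbb Ez^{R_b}}{z-1}.$$

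*Step 3.* Use Sturm's theorem to test whether every $Q_b$ is positive on $(0,\infty)$.

With $z=e^t$, this test is condition (iii) of Theorem 3. If it succeeds, $a^\infty$ is optimal at every target for all $\beta$ near one. If it fails, $\Pi_0$ contains no optimal policy at any $\beta$. Thus one can decide whether (1) holds for *some* discount factor, although by Theorem 1 one cannot decide whether it holds for a *given* one.

We have not settled decidability for one-state models at a fixed $\beta>1/231$, nor the case of Theorem 2 in which all margins $m_{ia}(t)$ with $a\ne\delta(i)$ are nonnegative and one vanishes.
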